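# STABILITY OF THE RECURSIVE CALCULATION OF SINGULAR SUBSPACES WITHOUT REORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we analyze the rounding errors of the truncated incremental singular value decomposition when each new column is orthogonalized only once. Chahlaoui, Gallivan, and Van Dooren bounded its loss of orthogonality by a multiple of $u\kappa^2$, under an unproved assumption on the errors. We prove such a bound for the classical Gram–Schmidt version whenever the incoming columns have leverage at most one, and show that this threshold cannot be raised uniformly in the rank. Without a restriction on the data the bound is false. Already for rank two and bounded $\kappa$, errors of a size independent of $u$ can appear after $O(\log(1/u))$ columns. With Householder deflation, modified Gram–Schmidt can fail just as quickly on data for which the classical method is stable. We also give a cheaper one-pass update that needs no restriction on the data and is backward stable at the level of the Gram matrix.

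**Key words.** singular value decomposition, updating, Gram–Schmidt, loss of orthogonality, backward stability

**AMS subject classifications.** 65F15, 65F25, 65G50

## 1. Introduction.

Suppose that the columns of a real $m\times n$ matrix $A$ arrive one at a time, and that only about $k$ vectors of length $m$ can be stored. This happens with snapshots of large simulations, with image sequences, and with document collections. The dominant singular subspaces are then commonly estimated by maintaining a factorization $QR$ of rank $k$. Each new column is orthogonalized against $Q$, and the smallest singular value of the enlarged factorization is removed [1, 4, 5, 6].

Chahlaoui, Gallivan, and Van Dooren [5] do this in about $8mk$ operations per column, with one classical Gram–Schmidt (CGS) pass and no reorthogonalization. In their experiments $\|Q^TQ-I\|$ stayed below a modest multiple of $u\kappa_2(R)^2$, where $u$ is the unit round-off. This is unexpected, because a successful approximation makes new columns nearly dependent on $Q$, which is the worst situation for CGS. Theorem 6.2 of [5] derives the observed bound from an assumption, numbered (6.6) there, that two error terms do not cancel. That assumption was tested numerically but not proved.

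Later work has mostly relied on reorthogonalization. Brand [4] asked how often it is needed. Zhang [14] obtains bounds for data of low numerical rank by batching updates and allowing a second Gram–Schmidt pass. Bounded errors without reorthogonalization are reported experimentally in [12]. For an ordinary QR factorization, modified Gram–Schmidt (MGS) loses orthogonality like $u\kappa$ [2]. The $u\kappa^2$ bound for CGS [8] requires a Pythagorean formula for the diagonal of $R$, as shown by Smoktunowicz, Barlow, and Langou [13]. These QR results do not apply here: the basis is rotated and truncated at every step, and the matrix that is orthogonalized may be singular.

We settle the question raised by [5] through a recurrence for $R^T(Q^TQ-I)R$. The comparison of Gram matrices is borrowed from [8, 13]. What makes it effective here is that truncation never amplifies this matrix, while a CGS step amplifies it by at most a computable scalar.

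Section 2 describes the algorithms. Section 3 derives the recurrence and the bound for CGS. Section 4 gives a variant without amplification, and section 5 shows that a computed run is an exact run on an augmented matrix. Section 6 proves the two instability results in floating point arithmetic.

## 2. The recursive procedure.

Unmarked norms are 2-norms, $a_i$ is column $i$ of $A$, and $A_i=[a_1,\dots,a_i]$. We assume $n>k$ and start from a QR factorization $A_k=Q_kR_k$. When discussing step $i>k$ we write $Q,R,a$ for $Q_{i-1},R_{i-1},a_i$, and $Q_+,R_+$ for $Q_i,R_i$. The CGS version computes

$$r=Q^Ta,\qquad \rho=\|a-Qr\|,\qquad q=(a-Qr)/\rho, \tag{2.1}$$

with $q$ any unit vector if $\rho=0$, and forms

$$\hat Q=\begin{bmatrix}Q&q\end{bmatrix},\qquad \hat R=\begin{bmatrix}R&r\\0&\rho\end{bmatrix}.$$

It then finds orthogonal matrices $[U\ \hat u]$ and $[W\ v]$ such that $\hat R=UR_+W^T+\mu\hat uv^T$, where $\mu$ is the smallest singular value of $\hat R$. Finally it sets $Q_+=\hat QU$. The right factors are

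$$V_k=I_k,\qquad V_i=\operatorname{diag}(V_{i-1},1)\,W_i .$$

A Householder transformation is recommended in [5] for constructing $U$. If $\hat u=(z^T,c)^T$ with $c\ge0$, the usual choice of sign gives

$$U=\begin{bmatrix}I-zz^T/(1+c)\\-z^T\end{bmatrix}. \tag{2.2}$$

We consider two other versions. In MGS, $r$ and the residual are computed one column of $Q$ at a time. In the safeguarded Pythagorean version, called PGS, we keep $r$ and $q$ as in (2.1) but use

$$\rho=\big((1+8\epsilon)\|a\|^2-\|r\|^2\big)^{1/2},\qquad Q_+=(1-2\epsilon)\hat QU, \tag{2.3}$$

with $q=0$ if $a=0$. Here $\epsilon$ is the local error level, which we now define.

From now on $Q,R,r,\rho,q$ are computed quantities. We take $0<\epsilon\le10^{-3}$ such that the following hold at every step.

* If $\|Q\|\le2$, then
$$\|r-Q^Ta\|\le\epsilon\|a\|,\qquad \|a-Qr-\rho q\|\le\epsilon\|a\|. \tag{2.4}$$
For MGS the first inequality is replaced by $\|(I+L)r-Q^Ta\|\le\epsilon\|a\|$, where $L$ is the strictly lower triangular part of $Q^TQ$. For CGS and MGS, $|\,\|q\|^2-1|\le\epsilon$. For PGS, both the computed radicand and $\rho^2$ are within $\epsilon\|a\|^2$ of the exact radicand in (2.3).

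* There are exactly orthogonal matrices $[U\ \hat u]$, $[W\ v]$ and a scalar $0\le\mu\le\sigma_k(R_+)$ with
$$\|\hat R-T\|\le\epsilon\|R_+\|,\qquad T\doteq UR_+W^T+\mu\hat uv^T. \tag{2.5}$$

* If $\|\hat Q\|\le2$, then
$$\|Q_+-\omega\hat QU\|\le\epsilon, \tag{2.6}$$
where $\omega=1-2\epsilon$ for PGS and $\omega=1$ otherwise.

These are the standard local bounds for inner products and orthogonal transformations [9], together with backward stability of the small deflation problem. Barring overflow and underflow, they hold with $\epsilon=c(m,k)u$, where $c(m,k)$ is a polynomial of low degree. We do not require $R_i$ to be triangular. Versions that diagonalize $\hat R$ are therefore covered, provided that no tolerance test discards the residual.

For the initial factorization we assume

$$\|A_k-Q_kR_k\|\le8\epsilon\|R_k\|,\qquad \|Q_k^TQ_k-I\|\le8\epsilon, \tag{2.7}$$

and for PGS also $\|Q_k\|^2\le1-\epsilon$. Householder QR achieves this, after multiplication of $Q_k$ by $1-2\epsilon$ in the case of PGS.

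## 3. The propagation of round-off.

Define

$$\nu_i=\|R_i\|,\qquad B_i=Q_iR_i,\qquad F_i=Q_i^TQ_i-I,$$

$$D_i=B_i^TB_i-R_i^TR_i=R_i^TF_iR_i,\qquad \phi_i=\|a_i\|^2-\|r_i\|^2-\rho_i^2 .$$

To see how $D$ evolves, suppose that one step is performed exactly, starting from a nonorthogonal $Q$. Let $M=[B\ a]$. Since $r=Q^Ta$, we have $R^Tr=B^Ta$, and hence

$$M^TM-\hat R^T\hat R=\operatorname{diag}(D,\phi).$$

The off-diagonal block vanishes however large $F$ is. Deflation then compresses this matrix by $W$. The next lemma, proved in the appendix, includes the local errors.

LEMMA 3.1. *Consider a step with $\|\hat Q\|\le2$ and $\|Q_+-\hat QU\|\le3\epsilon$, and let $\nu=\|R_+\|$. In all three versions,*

$$\|a\|\le2.01\nu,\qquad\|B_+-MW\|\le8\epsilon\nu. \tag{3.1}$$

*For CGS and PGS,*

$$\left\|T^TT-\begin{bmatrix}R^TR&B^Ta\\a^TB&\|a\|^2-\phi\end{bmatrix}\right\|\le5\epsilon\nu^2, \tag{3.2}$$

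$$\|D_+-W^T\operatorname{diag}(D,\phi)W\|\le35\epsilon\nu^2. \tag{3.3}$$

*For CGS, moreover,*

$$|\phi+r^TFr|\le10\epsilon\nu^2. \tag{3.4}$$

No inverse of $\rho$ occurs in these bounds, so cancellation in $a-Qr$ does no harm. As long as the lemma applies, (2.7) and (3.1) also give

$$\|A_iV_i-B_i\|\le8\epsilon\sum_{j=k}^i\nu_j, \tag{3.5}$$

which corresponds to [5, Theorem 6.1].

We define the *leverage* $\theta_i$ of column $i$ and the *growth factor* $\Gamma_i$ by

$$x_i=R_{i-1}^{-1}r_i,\qquad\theta_i=\|x_i\|^2,\qquad\Gamma_i=\prod_{j=k+1}^i\max(1,\theta_j).$$

Thus $\theta_i\le1$ means that $r_i$ lies in the ellipsoid $\{R_{i-1}x:\|x\|\le1\}$ of the retained data. For triangular $R_{i-1}$, the leverage costs $O(k^2)$ operations.

THEOREM 3.2. *For CGS let*

$$\delta_k=45\epsilon\nu_k^2,\qquad\delta_i=\max(1,\theta_i)\,\delta_{i-1}+45\epsilon\nu_i^2. \tag{3.6}$$

*If $\delta_j<\sigma_k(R_j)^2$ for $k\le j<i$, then $\|D_i\|\le\delta_i$ and $|\phi_i|\le\delta_i$. In particular,*

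$$\|Q_i^TQ_i-I\|\le50\,i\,\epsilon\,\Gamma_i\,\kappa_2(R_i)^2, \tag{3.7}$$

*provided that the right-hand side was less than one at all earlier steps. If all leverages are at most one, then $\Gamma_i=1$.*

*Proof.* By (2.7), $\|D_k\|\le\delta_k$. If $\|D_{i-1}\|\le\delta_{i-1}<\sigma_k(R_{i-1})^2$, then $\|F_{i-1}\|<1$. Hence $\|\hat Q\|^2\le3+\epsilon$ and Lemma 3.1 applies. Since $r_i^TF_{i-1}r_i=x_i^TD_{i-1}x_i$, inequality (3.4) gives

$$|\phi_i|\le\theta_i\delta_{i-1}+10\epsilon\nu_i^2.$$

Now (3.3) yields $\|D_i\|\le\max(\delta_{i-1},|\phi_i|)+35\epsilon\nu_i^2\le\delta_i$.

By (2.5), $\nu_{j-1}\le(1+\epsilon)\nu_j$. Therefore $\delta_j\le50j\epsilon\Gamma_j\nu_j^2$ whenever $j\epsilon\le1/20$. The proviso in (3.7) implies $i\epsilon\le1/20$, and hence also the hypothesis on the $\delta_j$. Finally, $\|F_i\|\le\delta_i/\sigma_k(R_i)^2$. $\square$

This replaces assumption (6.6) of [5] by a test that can be made during the run. For bounded columns, the growth factor is moreover bounded independently of $n$.

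PROPOSITION 3.3. *Suppose that $\|r_i\|\le\alpha$ and $\kappa_2(R_i)\le\kappa$ throughout, where $\alpha>0$ and $kn\epsilon\kappa\le1/4$. Then*

$$\Gamma_n\le3\prod_{l=1}^k\big(1+\alpha^2/\sigma_l(R_k)^2\big)^2 .$$

*Proof.* Let $\psi(C)=\det C/\det(C+\alpha^2I)\le1$. By the determinant lemma,

$$\frac{\psi(RR^T+rr^T)}{\psi(RR^T)}=\frac{1+\theta}{1+r^T(RR^T+\alpha^2I)^{-1}r}\ge\max\Big(1,\frac{1+\theta}2\Big)\ge\max(1,\theta)^{1/2}.$$

Since $[R\ r]$ is a submatrix of $\hat R$, (2.5) gives $\sigma_l([R\ r])\le(1+\epsilon\kappa)\sigma_l(R_+)$. Thus $\psi(RR^T+rr^T)\le(1+\epsilon\kappa)^{2k}\psi(R_+R_+^T)$. Multiplication over all steps gives $\Gamma_n^{1/2}\psi(R_kR_k^T)\le e^{1/2}$. $\square$

If the leverages are allowed to exceed one by any fixed amount, errors can grow exponentially in $k$.

PROPOSITION 3.4. *Let $1<\theta\le2$ and $k\ge2$. There is a matrix with $n=2k-1$ columns on which the exact recursion has $\theta_i\le\theta$ and $\kappa_2(R_i)\le20$, and which has the following property. If one suitable column of $Q_k$ is multiplied by $\sqrt{1+\epsilon}$ and all CGS steps are exact, then, as $\epsilon\to0$,*

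$$\|F_n\|\ge\tfrac1{25}\,\theta^{\lfloor(k-1)/3\rfloor}\epsilon-O(\epsilon^2).$$

*Proof.* Put $b_1=e_1$. For $t=1,4,7,\dots$ define, up to index $k$,

$$b_{t+1}=b_t+e_{t+1},\qquad b_{t+2}=b_{t+1}+e_{t+2},\qquad b_{t+3}=\sqrt{\theta/2}\,(b_{t+2}-b_t)+e_{t+3}.$$

The triangular matrix formed by these vectors has at most five nonzero diagonals, and its inverse has at most three. All their entries have modulus at most one. Hence the singular values of every $[b_1,\dots,b_t]$ lie in $[1/3,5]$.

Take $A=[e_{k+1}/4,\dots,e_{2k-1}/4,b_1,\dots,b_k]$ and perturb the column of $Q_k$ belonging to $b_1$. The first $k-1$ columns are orthogonal to all others, and for small $\epsilon$ each step removes a direction in their span. At $\epsilon=0$, the vector $V_{i-1}x_i$ therefore consists of the coefficients of the earlier $b_t$ in the above recurrence. The leverages are thus $1$ and $\theta$.

Index the $\phi$'s like the $b_t$, with $\phi_1=\epsilon$. Without local errors, (3.3) says that $D_i$ is the compression by $V_i$ of a diagonal matrix holding the $\phi_t$. To first order, (3.4) gives

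$$\phi_{t+1}=-\phi_t,\qquad\phi_{t+2}=\phi_t,\qquad\phi_{t+3}=-\tfrac\theta2(\phi_{t+2}+\phi_t)=-\theta\phi_t .$$

Finally, $\|F_n\|\ge\|D_n\|/\nu_n^2=\max_t|\phi_t|/\nu_n^2$. $\square$

## 4. An update without error growth.

All amplification in (3.3) comes from the scalar $\phi$, which the Pythagorean formula of [13] sets to zero. That formula was also used for SVD updating in [11], together with reorthogonalization. By itself it can break down, since its radicand may be negative when $a$ is close to the retained subspace. The shift in (2.3), which is analogous to that of shifted Cholesky QR [7], prevents this as long as $\|Q\|\le1$. The damping factor preserves that inequality.

THEOREM 4.1. *For every matrix $A$ and every $i\ge k$, PGS runs without breakdown and satisfies (3.5) and*

$$\|Q_i\|^2\le1-\epsilon,\qquad\|D_i\|\le\delta_i\doteq45\epsilon\sum_{j=k}^i\nu_j^2. \tag{4.1}$$

*Also $|\phi_i|\le10\epsilon\nu_i^2$ for $i>k$. If $i\epsilon\le1/20$ and $R_i$ is nonsingular, then*

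$$\|Q_i^TQ_i-I\|\le50\,i\,\epsilon\,\kappa_2(R_i)^2 .$$

*Proof.* Assume $\|Q\|^2\le1-\epsilon$. We first show that $\|\hat Q\|\le1$. This is clear if $a=0$. Otherwise $\|r\|\le(1+\epsilon)\|a\|$, so the exact radicand exceeds $5\epsilon\|a\|^2$ and $\rho>0$. Put

$$a'=Qr+\rho q,\qquad X=\begin{bmatrix}I&r\\0&\rho\end{bmatrix}.$$

Then $\hat QX=[Q\ a']$ and

$$X^T(I-\hat Q^T\hat Q)X=\begin{bmatrix}I-Q^TQ&r-Q^Ta'\\(r-Q^Ta')^T&\|r\|^2+\rho^2-\|a'\|^2\end{bmatrix}.$$

The leading block is at least $\epsilon I$. By (2.4), the off-diagonal block has norm at most $2\epsilon\|a\|$. The last entry is at least $(1+7\epsilon-(1+\epsilon)^2)\|a\|^2\ge4\epsilon\|a\|^2$. The matrix is therefore positive semidefinite, and $\|\hat Q\|\le1$.

Now (2.6) gives $\|Q_+\|\le1-\epsilon$ and $\|Q_+-\hat QU\|\le3\epsilon$, so Lemma 3.1 applies. Since $\|a\|^2\le\|r\|^2+\rho^2\le\|\hat R\|^2$, we have $|\phi|\le9\epsilon\|a\|^2\le10\epsilon\nu^2$. Thus (3.3) gives $\|D_+\|\le\|D\|+45\epsilon\nu^2$. The last assertion follows as in Theorem 3.2. $\square$

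The intermediate matrices $R_j$ may be singular. Even when $R_i$ is, (4.1) controls the dominant vectors. If $y_j,y_l$ are left singular vectors of $R_i$ with singular values $\sigma_j,\sigma_l>0$, then $|y_j^TF_iy_l|\le\delta_i/(\sigma_j\sigma_l)$.

REMARK 4.1. *PGS obtains $\rho$ from the single product $[Q\ a]^Ta$, so $q$ need not be formed. With (2.2),*

$$\hat QU=Q-yz^T,\qquad y=Q\big(z/(1+c)-r/\rho\big)+a/\rho .$$

*The local bounds remain valid with $q$ defined as the computed $y$ minus $Qz/(1+c)$, because the error in $\rho y$ is of order $u\|a\|$. The damping can be accumulated in one scalar. The cost is then $6mk+O(m+k^3)$ operations per column, compared with $8mk+O(m+k^3)$ in* [5].

REMARK 4.2. *In tracking problems $R$ is multiplied by a forgetting factor $0<\lambda<1$ before each step. The rounding error of this product can be absorbed in (2.5) and (2.7), and $D$ is multiplied by $\lambda^2$. The same proofs give*

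$$\|Q_i^TQ_i-I\|\le\frac{45\,\epsilon}{1-\lambda^2}\,\frac{\max_{j\le i}\nu_j^2}{\sigma_k(R_i)^2}.$$

*This holds for PGS on all data. It holds for CGS while the leverages are at most one and the bound is below one. No factor $i$ appears.*

## 5. Backward stability.

The residual bound (3.5) does not say that the computation discarded the right directions. We now show that all its choices are exact for a single augmented matrix. The form of the statement is modeled on the result of Björck and Paige [3] for MGS.

THEOREM 5.1. *Consider any run of PGS, or a run of CGS with $\delta_j<\sigma_k(R_j)^2$ for $k\le j<n$. Let*

$$\nu=\max_i\nu_i,\qquad s=\delta_n+50\,n^{3/2}\epsilon\nu^2,$$

*with $\delta_n$ from (4.1) or (3.6), respectively. There is a matrix $Z$ with $\|Z\|^2\le2s$ such that $V_k,\dots,V_n$ are the right factors of an exact run on*

$$\tilde A=\begin{bmatrix}A\\Z\end{bmatrix}.$$

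*The singular values returned by that run are $(\sigma_l(R_n)^2+s)^{1/2}$, $l=1,\dots,k$.*

*Proof.* Let $Y_i=\operatorname{diag}(V_{i-1},1)$. We must arrange that $W_i$ spans a dominant invariant subspace of $Y_i^T\tilde A_i^T\tilde A_iY_i$ for every $i$.

We first go backward. Put $H_i=R_i^TR_i$, $t_i=5(n-i)\epsilon\nu^2$, and $S_n=0$. Given a symmetric $S_i$ with $\|S_i\|\le t_i$, define

$$N_i=W_i(H_i+S_i)W_i^T+(\mu_i^2-t_i)v_iv_i^T .$$

Since $\mu_i\le\sigma_k(R_i)$, the range of $W_i$ is a dominant invariant subspace of $N_i$. Also $\|N_i-T_i^TT_i\|\le t_i$. Partition $N_i$ as in (3.2) and set $S_{i-1}=(N_i)_{11}-H_{i-1}$. Then (3.2) gives $\|S_{i-1}\|\le t_{i-1}$.

We now go forward. Let $G_k=H_k+S_k$ and

$$G_i=\begin{bmatrix}G_{i-1}&b_i\\b_i^T&(N_i)_{22}\end{bmatrix},\qquad b_i=A_{i-1}^Ta_i+V_{i-1}\big((N_i)_{12}-V_{i-1}^TA_{i-1}^Ta_i\big).$$

By induction, $Y_i^TG_iY_i=N_i$ and $V_i^TG_iV_i=H_i+S_i$.

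Consider $G_n-A^TA$. By (2.7), its leading $k\times k$ block has norm at most $(25+5n)\epsilon\nu^2$. Its other diagonal entries have modulus at most $\delta_n+5n\epsilon\nu^2$. By (3.1), (3.2), and (3.5),

$$\|b_i-A_{i-1}^Ta_i\|\le5n\epsilon\nu^2+8n\epsilon\nu\cdot2.01\nu\le22n\epsilon\nu^2 .$$

The remaining entries thus have Frobenius norm at most $22\sqrt2\,n^{3/2}\epsilon\nu^2$. Since $n\ge2$, we obtain $\|G_n-A^TA\|\le s$.

Choose $Z$ with $Z^TZ=G_n-A^TA+sI$. Then $Y_i^T\tilde A_i^T\tilde A_iY_i=N_i+sI$ for every $i$, and $V_n^T\tilde A^T\tilde AV_n=H_n+sI$. $\square$

REMARK 5.1. *Set $\Gamma_n=1$ for PGS. If $90n\epsilon\Gamma_n\le1$, then (3.5) and $\nu_i^2\le\|B_i\|^2+\delta_i$ give $\nu\le2\|A\|$. Hence $s=O((n\Gamma_n+n^{3/2})\epsilon\|A\|^2)$. Accuracy results for exact arithmetic, such as those of* [5, section 4], *therefore apply to the computed run with this perturbation of $A^TA$. No gap between singular values is needed for this. The accuracy obtained is that of the normal equations: singular values below $\sqrt s$ are not resolved.*

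## 6. Two unstable examples.

In this section $m=3$ and $k=2$. The arithmetic is binary with rounding to nearest, and $\epsilon=c_0u$ for a fixed $c_0\ge1$. The initial factorization and the projections are evaluated by the Gram–Schmidt formulas, with norms computed as square roots of sums of squares. The rounding errors of the deflation are arbitrary, subject to (2.5) and (2.6).

THEOREM 6.1. *There are constants $c_1,K>0$, depending only on $c_0$, with the following property. For all sufficiently small $u$ there is a floating point matrix $A$, with $n\le K\log(1/u)$ columns and $\sigma_3(A)\le K\sqrt u\,\|A\|$, on which CGS has $\kappa_2(R_i)\le K$ at every step and yet*

$$\|Q_n^TQ_n-I\|\ge c_1,\qquad\max_{l=1,2}|\sigma_l(R_n)-\sigma_l(A)|\ge c_1\|A\| .$$

The conclusion of [5, Theorem 6.2] would give a loss of orthogonality of $O(u\log(1/u))$ here. Its hypothesis (6.6) therefore cannot be removed.

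THEOREM 6.2. *Let $U$ be given by (2.2). There are constants $c_1,K>0$, depending only on $c_0$, with the following property. For all sufficiently small $u$ there is a floating point matrix with $n\le K\log(1/u)$ columns on which CGS and MGS both have $\kappa_2(R_i)\le K$ at every step, and*

$$\|Q_n^TQ_n-I\|\le Knu\ \text{ for CGS},\qquad\|Q_n^TQ_n-I\|\ge c_1\ \text{ for MGS}.$$

For CGS we may assume (2.2) without loss of generality. Indeed, for orthogonal $O_i$, replacing $Q_i,R_i,r_{i+1}$ by $Q_iO_i,O_i^TR_i,O_i^Tr_{i+1}$ preserves (2.4)–(2.6), $D_i$, and $\|F_i\|$. The matrices $O_3,O_4,\dots$ can be chosen in turn to produce (2.2). MGS lacks this invariance.

We choose first a large power of two $\beta$, then a small $\tau>0$, and finally $u$ small with $u^{1/4}\le\tau$. Constants in $O(\cdot)$ depend only on $c_0$. The letter $K$ denotes constants that may also depend on $\beta$.

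Let $\eta$ be a power of two with $u/16<\eta^2\le u/4$. Both examples begin with

$$A_3=\begin{bmatrix}1&\beta&(\beta+1)/2\\0&\beta&\beta/2\\\eta&\beta\eta&0\end{bmatrix}.$$

Since $1+\eta^2$ rounds to $1$, the initial factors are

$$Q_2=[a_1\ \ e_2],\qquad R_2=\begin{bmatrix}1&\beta\\0&\beta\end{bmatrix},\qquad F_2=\operatorname{diag}(\eta^2,0).$$

They have zero residual and satisfy (2.7).

Let $p_1,p_2,p_3\in\mathbb R^2$ hold the first two entries of these columns. Each later column is the rounded value of a vector $(p_i^T,0)^T$. Define

$$C_i=\sum_{j\le i}p_jp_j^T,\qquad s_i^2=\lambda_{\min}(C_i),\qquad g_i=C_i^{-1}p_i .$$

In both examples we shall have

$$\kappa_2(C_i)=O(\beta^2),\qquad s_{i+1}\le Ks_i,\qquad\sum_{j=2}^is_j\le Ks_i\qquad(i\ge2). \tag{6.1}$$

Write $h_i=Q_{i-1}^Tq_i$, and let $w_i^T$ be the last row of $W_i$. The following lemma is proved in the appendix.

LEMMA 6.3. *Assume (2.2) and (6.1). Let $3\le i\le u^{-1/4}$ and $\sum_{j<i}\|F_j\|\le\tau$. Then, for CGS and MGS,*

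$$\rho_i+\|r_i-p_i\|+\|R_iw_i-p_i\|\le K\tau s_i,\qquad\|R_iR_i^T-C_i\|\le K\tau s_i^2, \tag{6.2}$$

*and*

$$F_i=F_{i-1}+\rho_i(h_ig_i^T+g_ih_i^T)+E_i, \tag{6.3}$$

*where $\|E_i\|\le O(\epsilon+\beta\epsilon\|h_i\|)+K\tau(\|F_{i-1}\|+\rho_i\|h_i\|/s_i)$.*

Put $d_\pm=(1,\pm1)^T$ and $J(y)=yd_-^T+d_-y^T$. In step 3 both methods obtain $r_3=p_3$ and the residual $-\frac12(\beta+1)\eta e_3$ exactly. Thus $\|h_3\|=O(\eta)$ and

$$\rho_3h_3=-\tfrac12(\beta+1)\eta^2(1+O(u))\,e_1,\qquad g_3=\tfrac13d_-+O(1/\beta).$$

By (6.3),

$$F_3=-\tfrac16\beta\eta^2J(e_1)+O(\epsilon). \tag{6.4}$$

For large $\beta$, the first term dominates the unknown rounding errors. We now choose the later columns to amplify it. In each proof, $n$ is the first index with $\sum_{j\le n}\|F_j\|>\tau$ for the unstable method, and we work with $i\le\min(n,u^{-1/4})$.

*Proof of Theorem 6.1.* The columns follow a logarithmic spiral. Let

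$$\Lambda=\begin{bmatrix}2&-1\\1&2\end{bmatrix},\qquad\zeta_t=\tfrac{\sqrt5}2\,\beta\,\Lambda^td_+,\qquad p_i=\zeta_{i-3}\quad(i\ge4),$$

and put $\Psi_t=\sum_{j=0}^t\zeta_j\zeta_j^T$. Then $C_i=\Psi_{i-3}+O(\beta)$ for $i\ge3$. Since $\Lambda/\sqrt5$ is a rotation, both eigenvalues of $\Psi_t$ are of exact order $5^t\beta^2$ for $t\ge1$. Hence (6.1) holds.

For $t\ge1$ define

$$\bar\theta_t=\zeta_{t+1}^T\Psi_t^{-1}\zeta_{t+1},\qquad\gamma_t=\zeta_t^T\Psi_t^{-1}\zeta_{t+1}.$$

Direct calculation gives $\bar\theta_1=41$, $\gamma_1=4$, and $\bar\theta_2=191/7$. Since $\Psi_{t+1}\succeq\Lambda\Psi_t\Lambda^T$, the sequence $\bar\theta_t$ is nonincreasing, and

$$1+\bar\theta_t=\det\Psi_{t+1}/\det\Psi_t\ge25.$$

The relation $\zeta_{t+1}=4\zeta_t-5\zeta_{t-1}$ and the Sherman–Morrison formula give

$$\gamma_t=4-\frac{4+5\gamma_{t-1}}{1+\bar\theta_{t-1}}\qquad(t\ge2),$$

so $3.04\le\gamma_t\le4$. Consequently, for all $t\ge1$,

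$$\gamma_t^2-\tfrac16(\bar\theta_t-\gamma_t^2)>6.2,\qquad\zeta_t^T\Psi_t^{-1}\zeta_t\ge\tfrac{24}{25}. \tag{6.5}$$

Let $t=i-3$. By (6.2), the numbers $\|x_{i+1}\|^2$, $w_i^Tx_{i+1}$, and $\|w_i\|^2$ are within $O(1/\beta)$ of $\bar\theta_t$, $\gamma_t$, and $\zeta_t^T\Psi_t^{-1}\zeta_t$, respectively.

We claim that for $i\ge4$,

$$\|D_{i-1}\|\le\tfrac16|\phi_i|,\qquad|\phi_i|\ge6^{i-4}\beta^3\eta^2/2 . \tag{6.6}$$

Since $\theta_3=1/2$, Theorem 3.2 gives $\|D_3\|=O(\beta^2\epsilon)$. Since $p_4=\frac{\sqrt5}2\beta(1,3)^T$, (3.4) and (6.4) give $|\phi_4|=\frac56\beta^3\eta^2+O(\beta^2\epsilon)$. This proves (6.6) for $i=4$.

Assume (6.6) for $i$. Then $\epsilon\nu_i^2$ and $\epsilon\nu_{i+1}^2$ are $O(|\phi_i|/\beta)$. Let $W'$ consist of the first two rows of $W_i$. By (3.3),

$$D_i=W'^TD_{i-1}W'+\phi_iw_iw_i^T+O(|\phi_i|/\beta). \tag{6.7}$$

We have $\|W'x\|^2=\|x\|^2-(w_i^Tx)^2$ for every $x$. Therefore (3.4) and (6.5) give

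$$|\phi_{i+1}|\ge(6.2-O(1/\beta))|\phi_i|\ge6.1|\phi_i|.$$

Also $\|D_i\|\le(1+O(1/\beta))|\phi_i|\le|\phi_{i+1}|/6$ by (3.3). This proves the claim.

Taking traces in (6.7) gives $|\operatorname{tr}D_i|\ge|\phi_i|/2$. Hence, for $i\ge4$, $\|F_i\|$ is within constant factors of $|\phi_i|/(5^i\beta^2)$. The latter quantity grows by at least $6/5$ per step. It follows that $n\le K\log(1/u)$, that $\|F_n\|\ge\tau/K$, and that

$$\big|\,\|B_n\|_F^2-\|R_n\|_F^2\,\big|=|\operatorname{tr}D_n|\ge\tau s_n^2/K .$$

It remains to compare $B_n$ with $A$. By (3.1),

$$\|B_i\|_F^2=\|B_{i-1}\|_F^2+\|a_i\|^2-\|M_iv_i\|^2+O(\epsilon\nu_i^2).$$

Since $\mu_i\le\rho_i+\epsilon\nu_i$, we have $\|M_iv_i\|\le2\rho_i+O(\epsilon\nu_i)\le K\tau s_i$. Summation gives $|\,\|B_n\|_F^2-\|A\|_F^2|\le K\tau^2s_n^2$. For small fixed $\tau$, the numbers $\|R_n\|_F^2$ and $\|A\|_F^2$ thus differ by a fixed fraction of $s_n^2$. Since $\sigma_3(A)\le2\beta\eta$, and $\|A\|$ and $\|R_n\|$ are of order $s_n$, the assertion about singular values follows. $\square$

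*Proof of Theorem 6.2.* The columns now alternate between two directions. For $j\ge0$ let

$$p_i=\tfrac12(3/2)^{j/2}R_2\begin{bmatrix}\pm1\\1\end{bmatrix},$$

with the upper sign for $i=3+2j$ and the lower sign for $i=4+2j$. The matrix $R_2^{-1}C_iR_2^{-T}$ equals $I$ for $i=2$ and has eigenvectors $(\pm1,1)^T$. The steps multiply its two eigenvalues alternately by $3/2$. Hence (6.1) holds, and

$$p_i^TC_{i-1}^{-1}p_i=\tfrac12,\qquad p_ig_i^T=\pm\tfrac\beta6\,d_+d_-^T+O(1). \tag{6.8}$$

Let $\operatorname{triu}(F)$ be the upper triangular part of $F$, including the diagonal. The MGS form of (2.4) gives

$$\rho_ih_i=-\operatorname{triu}(F_{i-1})\,r_i+O(\epsilon\|a_i\|).$$

Put $y(F)=\operatorname{triu}(F)d_+$. By (6.2), (6.3), and (6.8),

$$F_i=\mp\tfrac\beta6J\big(y(F_{i-1})\big)+O(\|F_{i-1}\|+\beta\epsilon). \tag{6.9}$$

For $\xi\in\mathbb R^2$ one finds $y(J(\xi))=(\xi_1+\xi_2,-2\xi_2)^T$. Consequently

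$$\|y(J(\xi))\|\ge0.8\|\xi\|,\qquad\sqrt2\|\xi\|\le\|J(\xi)\|\le2\sqrt2\|\xi\| . \tag{6.10}$$

We claim that $\|y(F_i)\|\ge\|F_i\|/4$ and $\|F_i\|\ge\sqrt\beta\,\epsilon$ for $i\ge3$. For $i=3$ this follows from (6.4) and (6.10). If it holds for $i-1$, the remainder in (6.9) is $O(\beta^{-1/2})$ times the first term in norm. Since $0.8/(2\sqrt2)>1/4$, the claim then holds for $i$, and

$$\|F_i\|\ge\tfrac\beta{20}\|F_{i-1}\|.$$

Taking $\beta\ge40$, we conclude that $n\le K\log(1/u)$ and $\|F_n\|\ge\tau/2$. The condition numbers are bounded by (6.1) and (6.2).

Now apply CGS to the same $n$ columns. As long as $\sum_{j<i}\|F_j\|\le\tau$, (6.2) and (6.8) give $\theta_i<1$ and $\kappa_2(R_i)\le K$. Theorem 3.2 then gives $\|F_i\|\le Kiu$. These bounds sum to at most $Kn^2u<\tau$, so the induction reaches $i=n$. $\square$

REMARK 6.1. *For CGS, the map $\xi\mapsto y(J(\xi))$ is replaced by $\xi\mapsto J(\xi)d_+=(d_+^T\xi)d_-$, which is nilpotent. The triangular truncation performed by MGS turns it into a map with eigenvalues $1$ and $-2$. This is why the usual ranking of the two methods is reversed.*

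## 7. Conclusions.

We have determined how a single Gram–Schmidt pass propagates errors in the recursive calculation of dominant singular subspaces. The results are as follows.

* The algorithm of [5] obeys a $u\kappa^2$ bound with a computable growth factor. This factor equals one when the leverages are at most one, and that threshold is sharp uniformly in $k$.
* Without a restriction on the data, it can return wrong singular values although $R$ remains well conditioned.
* With Householder deflation, MGS can be exponentially unstable where CGS is stable.
* The update (2.3) has no growth factor for any input and costs about $6mk$ operations per column. Each of its runs is an exact run for a nearby Gram matrix.

We report no numerical experiments. The examples of section 6 are proved for sufficiently small $u$, and we have not estimated their constants.

## Appendix.

*Proof of Lemma 3.1.* Since $\|T\|=\nu$, we have $\|\hat R\|\le1.001\nu$. By (2.4), $\|M-\hat Q\hat R\|\le\epsilon\|a\|$. Hence $\|a\|\le\|M\|\le2.01\nu$. Using $TW=UR_+$,

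$$B_+-MW=(Q_+-\hat QU)R_++\hat Q(T-\hat R)W+(\hat Q\hat R-M)W .$$

The norm of the right-hand side is at most $7.01\epsilon\nu$, which proves (3.1).

The block matrix in (3.2) differs from $\hat R^T\hat R$ only in its off-diagonal blocks, by $R^T(Q^Ta-r)$. This difference has norm at most $2.02\epsilon\nu^2$. Also $\|T^TT-\hat R^T\hat R\|\le2.01\epsilon\nu^2$, and (3.2) follows.

Equivalently, $M^TM-T^TT$ is within $5\epsilon\nu^2$ of $\operatorname{diag}(D,\phi)$. Furthermore, $R_+^TR_+=W^TT^TTW$ and

$$\|B_+^TB_+-W^TM^TMW\|\le7.01\epsilon\nu\,(4.02\nu+7.01\epsilon\nu)\le30\epsilon\nu^2 .$$

This proves (3.3).

Finally, expansion of $\|a-Qr\|^2$ gives

$$\phi+r^TFr=\big(\|a-Qr\|^2-\rho^2\|q\|^2\big)+\rho^2(\|q\|^2-1)-2r^T(r-Q^Ta).$$

For CGS, the three terms are bounded in modulus by $4.1\epsilon\nu^2$, $1.1\epsilon\nu^2$, and $4.1\epsilon\nu^2$. This proves (3.4). $\square$

*Proof of Lemma 6.3.* Let $I_{3,2}=[e_1\ e_2]$, $f_j=\|F_j\|+\eta$, and

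$$\Delta_j=\|Q_j-I_{3,2}\|+\|R_jR_j^T-C_j\|/s_j^2 .$$

Then $\Delta_2=\eta$ and $\sum_{j<i}f_j\le2\tau$. Fix a small $\Delta_*>0$, depending on $\beta$ and $c_0$, and assume inductively that $\Delta_j\le\Delta_*$ for $j<i$. The estimates below use only this assumption on the $\Delta_j$. They therefore hold at all steps up to $i$ with the same constants.

The third entry of $a_j$ vanishes for $j\ge3$. By (3.5) and (6.1),

$$\|e_3^TB_{i-1}\|\le2\beta\eta+K\epsilon s_{i-1},$$

and so $\|e_3^TQ_{i-1}\|\le K\eta$. The upper $2\times2$ block $X$ of $Q_{i-1}$ thus satisfies $\|I-XX^T\|=\|I-X^TX\|\le Kf_{i-1}$. Hence $\|a-QQ^Ta\|\le Kf_{i-1}s_i$. For both methods $\|r-Q^Ta\|\le Kf_{i-1}s_i$. Therefore

$$\rho_i\le Kf_{i-1}s_i,\qquad\mu_i\le\rho_i+\epsilon\nu_i\le Kf_{i-1}s_i .$$

Let $P$ consist of the first two rows of $T$, and let $t^T$ be its last row. By (2.5), these are within $\epsilon\nu_i$ of $[R\ r]$ and $\rho_ie_3^T$. For small $\Delta_*$ and $\tau$, we have $PP^T\succeq\frac12s_i^2I$ and $\mu_i^2\le s_i^2/4$. The first two rows of $TT^T\hat u=\mu^2\hat u$ give

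$$z=-c\,(PP^T-\mu^2I)^{-1}Pt, \tag{A.1}$$

where $\|(PP^T-\mu^2I)^{-1}P\|\le3/s_i$. Thus $\|z\|\le Kf_{i-1}$.

By (2.2) and (2.6), $\|Q_i-Q_{i-1}\|\le Kf_{i-1}$. Summation gives $\|Q_j-I_{3,2}\|\le K\tau$ for $j\le i$, and hence $\|r_i-p_i\|\le K\tau s_i$. From $R_iW_i^T=U^TT$ we now obtain

$$\|R_iw_i-p_i\|\le K\tau s_i,\qquad\|R_iR_i^T-R_{i-1}R_{i-1}^T-p_ip_i^T\|\le K\tau s_i^2 .$$

Summing the second inequality by means of (6.1) proves (6.2). It also gives $\Delta_i\le K\tau\le\Delta_*$ for small $\tau$, which closes the induction.

Substituting these estimates in (A.1), and using $\nu_i/s_i=O(\beta)$, yields

$$\|z+\rho_ig_i\|\le K\tau\rho_i/s_i+O(\beta\epsilon). \tag{A.2}$$

Let $U_1=I-zz^T/(1+c)$. By (2.6),

$$F_i=U^T(\hat Q^T\hat Q-I)U+O(\epsilon)=U_1F_{i-1}U_1-U_1h_iz^T-zh_i^TU_1+O(\epsilon).$$

Since $\|U_1-I\|\le\|z\|^2\le K\tau$, inequality (A.2) gives (6.3). $\square$
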